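# Scalability Is Necessary and Sufficient for Exact PAC Guarantees in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a scalable classifier is calibrated on held-out data, its coverage follows a beta law that does not depend on the data distribution. This yields the binomial PAC bound used in safety certification. Conformal predictors that learn from their calibration data keep marginal coverage, but they can lose this bound. We determine which ones keep it. A conformal predictor satisfies the bound, at every level and for every distribution, if and only if it is *scalable*: its comparison of two points is transitive when the other data are held fixed, and does not depend on which of the two points is duplicated. We also identify the multi-class form of scalability, prove that it characterizes partitions into statistically equivalent blocks, and obtain an exact Dirichlet law for arbitrary nonlinear monotone predictors. Finally, no deterministic symmetric method has any other distribution-free law, or meets a target on its class probabilities with higher worst-case confidence.

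## 1 Introduction

### 1.1 Context

A scalable classifier [2] is a one-parameter family of nested decision regions. Carlevaro, Alamo, Dabbene and Mongelli [1] derive from such a family a score function for conformal prediction (CP) [3]. They show that the resulting conformal safety region is, up to its boundary, a member of the family. They leave open the place of this link in probably approximately correct (PAC) theory, and the meaning of scalability for more than two classes.

The PAC question matters because a safety region is calibrated once and then used many times. For a fixed score, coverage conditional on the calibration set has a beta law [4, 5]. For a score trained on the calibration set, Bian and Barber [6] show that no useful general bound exists. Liang and Barber [7] recover approximate bounds under stability assumptions.

Exact laws are known for several special constructions. These include the statistically equivalent blocks of Tukey [8] and Fraser [9], fully supported scenario programs [10], and Calafiore's projective boundary schemes [11]. Optimal assignment gives marginally exact conformal ranks [12], and Dirichlet weights appear in the related results of Dempster [13] and Xu [14].

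All of these are sufficient conditions. In the other direction, Robbins [15] proved that, under regularity assumptions, distribution-free tolerance limits on the line must be order statistics. Fraser and Guttman [16] gave a general criterion in terms of moments, which does not describe the regions. To our knowledge, no structural characterization was known for general conformal predictors or for multivariate blocks.

### 1.2 Contribution

We show that scalability provides this characterization.

1. **Conformal predictors (Theorem 5).** The PAC bound of inductive CP holds for a conformal predictor if and only if two conditions hold, each involving at most $n+2$ points. Every prediction region is then obtained by scaling a nested family, learned without one data point, until its boundary reaches that point. The class includes predictors whose regions do not form statistically equivalent blocks.
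2. **Several classes (Theorems 9 and 10).** We call a family scalable if any two of its members are nested on some union of classes. This condition characterizes statistically equivalent blocks. It also gives an exact Dirichlet law for competing nonlinear scalable predictors. Additive predictors lead to the assignment problems just mentioned; what is new is the general case and the converse.
3. **Optimality (Theorem 12).** Even over distributions with densities, Dirichlet laws are the only distribution-free laws of deterministic symmetric methods, and they give the exact minimax confidence.

Section 2 fixes the setting. Section 3 treats conformal predictors, Section 4 treats several classes, and Section 5 gives an application.

## 2 Background: Nested Regions and Conformal Ranks

### 2.1 Scalable Classifiers

A *scalable predictor* [1, 2] is a measurable function $f(x,\rho)$ that is continuous and strictly increasing in $\rho\in\mathbb R$ and has a zero $\bar\rho(x)$ for each $x$. Its safety regions are
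$$\mathcal S(\rho)=\{x:f(x,\rho)<0\}=\{x:\bar\rho(x)>\rho\}.$$
They are the initial segments of an ordering of the inputs. Calibration moves $\rho$ until the boundary meets a calibration point of prescribed rank.

### 2.2 Conformal Prediction

Let $\mathcal Z$ be a standard Borel space, for example $\mathcal X\times\{-1,+1\}$. A *bag* is a finite multiset of points of $\mathcal Z$. We write $m(z)$ for the multiplicity of $z$ in the bag $m$, and $m\pm z$ for the bag with one copy of $z$ added or removed.

A *conformal predictor of size $n$* is given by a measurable score $s(v,z)$, defined for bags $v$ of $n+1$ points and for $z\in v$. The score may come from any algorithm trained on $v$. Inductive CP is the case in which it ignores $v$.

Ties between distinct points are broken by a fixed measurable order. The predictor therefore amounts to a strict total order $<_v$ on the distinct points of each bag, with lower scores first. Copies of the same point are ordered at random: every observation carries an independent *mark* $\tau$, uniform on $[0,1]$.

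Let $(z_i,\tau_i)_{i\le n}$ be the calibration set, with $z_i$ i.i.d. from a distribution $P$, and let $m$ be its bag. A test observation has rank
$$\operatorname{rank}(z,\tau)=\ell_m(z)+1+\#\{i:z_i=z,\ \tau_i<\tau\},\qquad \ell_m(z)=\sum_{b<_{m+z}z}m(b). \tag{1}$$
For $1\le r\le n$, the prediction region of level $r$ and its coverage are
$$\Gamma_r=\{(z,\tau):\operatorname{rank}(z,\tau)\le r\},\qquad V_r=\Pr\{(z,\tau)\in\Gamma_r\mid\text{calibration set}\}.$$
Exchangeability gives the marginal guarantee $\mathbb E V_r=r/(n+1)$.

For inductive CP one has $V_r\sim\operatorname{Beta}(r,n+1-r)$, and hence the *PAC bound* [4, 5]
$$\Pr\{V_r<1-\varepsilon\}\le\sum_{i=0}^{n-r}\binom ni\varepsilon^i(1-\varepsilon)^{n-i},\qquad 0<\varepsilon<1. \tag{2}$$
The right-hand side is the distribution function of that beta law at $1-\varepsilon$.

The conformal safety region of [1] consists of the inputs whose prediction set is $\{+1\}$. Given the calibration set, the probability that a new point is unsafe and lies in this region is at most $1-V_r$. Thus (2) certifies the region that is actually deployed.

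## 3 Notion of Scalable Conformal Predictor and Exact PAC Guarantees

### 3.1 Definition of Scalability for Conformal Predictors

For a bag $R$ of $n-1$ points and distinct $a,b\in\mathcal Z$, write
$$a\prec_R b\iff a<_{R+a+b}b.$$

**Definition 1 (Scalable Conformal Predictor).** A conformal predictor of size $n$ is *scalable* if the following conditions hold.

- **(S1)** For every bag $R$ of $n-1$ points, $\prec_R$ is transitive.
- **(S2)** For every bag $Q$ of $n-2$ points and all $a\ne b$, the points $a$ and $b$ are in the same order in $Q+2a+b$ and in $Q+a+2b$. This condition is void when $n=1$.

By (S1), each $R$ determines a nested family, namely the initial segments of $\prec_R$. If the order is represented by a real score $s_R$, these are the regions of the scalable predictor $s_R(z)+\rho$. By (S2), a point cannot overtake another by replacing one of that point's copies with a copy of itself. Both conditions allow learning.

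**Example 1.** Remove from $v$ the point of lowest score, together with all its copies. Retrain the score on the points removed so far, and repeat. Let $<_v$ be the order of removal. This is Fraser's sequential construction [9].

The run on $R+a+b$ agrees with the run on $R$ until $a$ or $b$ is removed. Hence $\prec_R$ compares points first by the stage of the latter run at which they would be chosen, and then by their score at that stage. This gives (S1). The multiplicities of $a$ and $b$ play no role before one of them is removed, which gives (S2).

**Example 2.** Divide $\mathcal Z$ into finitely many fixed, ordered bands. Order the points of $v$ first by band. Within a band, use a score trained in any way on all the points of $v$ outside that band. The comparison of two points in the same band then depends only on the part of $R$ outside the band, so (S1) and (S2) hold.

### 3.2 Analytical Form of the Prediction Regions

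We first show that scalability passes from size $n$ to size $n-1$. Let the predictor be scalable, with $n\ge2$. For distinct points $a,b$ of a bag $m$ of $n$ points, set
$$a<_m b\iff a<_{m+a}b\iff a<_{m+b}b, \tag{3}$$
where the second equivalence is (S2).

**Proposition 1.** *The relations (3) are total orders, and they form a scalable predictor of size $n-1$, called the reduced predictor. Moreover, for $a,b\in m$ and every $c\in\mathcal Z$,*
$$b<_{m+c}c<_{m+c}a\quad\Longrightarrow\quad b<_m a. \tag{4}$$

*Proof.* Fix distinct $a,b,c$ and a bag $T$ containing none of them. Put $N=n+1-|T|$ and $[i,j,k]=T+ia+jb+kc$.

By (S2), the order of $b$ and $c$ in $[i,j,k]$, where $i+j+k=N$ and $j,k\ge1$, depends only on $i$. Set $\alpha_i=1$ if $b$ precedes $c$, and $\alpha_i=-1$ otherwise. Define $\beta_j$ for "$c$ precedes $a$" and $\gamma_k$ for "$a$ precedes $b$" in the same way. The three comparisons form a cycle exactly when $\alpha_i=\beta_j=\gamma_k$. This cannot happen in two cases:

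- **(A)** $i+j+k=N$ and $i,j,k\ge1$, because $<_{[i,j,k]}$ is an order;
- **(B)** $i+j+k=N-2$ and $i,j,k\ge0$, by (S1) with $R=[i,j,k]$.

Suppose that (4) fails for $m=[i,j,k]$. Then $i+j+k=N-1$, $i,j\ge1$, and $\alpha_i=\beta_j=\gamma_k=1$. Case (A) gives $\gamma_{k+1}=-1$, and case (B) gives $\alpha_{i-1}=\beta_{j-1}=-1$. The triple $(i-1,j-1,k+1)$ then contradicts (B). This proves (4). Taking $c\in m$ shows that $<_m$ is transitive.

A failure of (S1) for the reduced predictor gives $\alpha_i=\beta_j=\gamma_k$ with $i+j+k=N-3$. By (B), the signs $\alpha_{i+1},\beta_{j+1},\gamma_{k+1}$ all take the opposite value, which contradicts (A).

Finally, let $Q$ have $n-3$ points. The reduced orders of $a,b$ in $Q+2a+b$ and in $Q+a+2b$ both equal their order in $Q+2a+2b$. This is (S2) for the reduced predictor. ∎

**Proposition 2.** *Let the predictor be scalable. Sort the calibration set by $<_m$ and then by marks, and let $(a,\tau^*)$ be its $r$-th element. Up to equality of marks,*
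$$\Gamma_r=\{(z,\tau):z\prec_{m-a}a\}\ \cup\ \{(a,\tau):\tau<\tau^*\}. \tag{5}$$

*Proof.* The case $n=1$ is immediate, so let $n\ge2$. By (3), $\ell_m(a)=\sum_{b<_m a}m(b)$. Hence $\ell_m(a)<r\le\ell_m(a)+m(a)$, and (1) gives the claim for $z=a$.

For $z\ne a$, the relation $z\prec_{m-a}a$ means $z<_{m+z}a$. Suppose that it holds. By (4), every point counted in $\ell_m(z)$ precedes $a$ in $<_m$. So does $z$, if it belongs to $m$. Therefore $\ell_m(z)+m(z)\le\ell_m(a)$, and the rank of $(z,\tau)$ is at most $r$.

Suppose instead that $a<_{m+z}z$. A point $b<_m a$ differs from $z$ by (3), and it cannot satisfy $z<_{m+z}b$ by (4). Thus $a$ and all such $b$ are counted in $\ell_m(z)$. This gives $\ell_m(z)\ge\ell_m(a)+m(a)\ge r$, so the rank exceeds $r$. ∎

Formula (5) extends the analytical representation in [1] to scores that learn from the calibration data.

**Proposition 3.** *If the predictor is scalable, then $V_r\sim\operatorname{Beta}(r,n+1-r)$ for every $P$ and every $r$.*

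*Proof.* Order marked points by $\prec_R$ and then by marks. Let
$$F_R(a,\tau)=P\{z:z\prec_R a\}+\tau P\{a\}$$
be the probability of preceding $(a,\tau)$ in this order. For fixed $R$, the value of $F_R$ at a random observation is uniform. Indeed, its $j$-th moment is the probability of being the last of $j+1$ i.i.d. observations, which is $1/(j+1)$. By (5), $V_r=F_{m-a}(a,\tau^*)$. This settles the case $n=1$.

We proceed by induction on $n$. Let $R$ be the bag of the first $n-1$ observations, and put $U=F_R(z_n,\tau_n)$. Then $U$ is uniform and independent of those observations.

For $j<n$ and $z\ne z_j$, relation (3) shows that $z\prec_R z_j$ is equivalent to $z<_{R+z}z_j$. Proposition 2, applied to the reduced predictor, therefore shows that the numbers $F_R(z_j,\tau_j)$, $j<n$, are its coverages $V'_1\le\dots\le V'_{n-1}$ in some order. By induction, $V'_j\sim\operatorname{Beta}(j,n-j)$. Put $V'_0=0$ and $V'_n=1$.

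By (3) again, $z_j<_m z_n$ is equivalent to $z_j\prec_R z_n$. So, almost surely, observation $n$ is the $r$-th element of the sorted calibration set exactly when $V'_{r-1}<U<V'_r$. In that case $V_r=U$. By symmetry among the $n$ observations, $V_r$ has density
$$n\big(\Pr\{V'_{r-1}<t\}-\Pr\{V'_r\le t\}\big)=n\binom{n-1}{r-1}t^{r-1}(1-t)^{n-r}.\qquad ∎$$

### 3.3 Necessity of Scalability

Under a finitely supported distribution, the density of $V_r$ is a sum of pieces, one for each calibration bag. A beta density has no interior jumps, so the jumps of these pieces must cancel. We recover the orders $\prec_R$ from this cancellation.

**Proposition 4.** *If $V_r\sim\operatorname{Beta}(r,n+1-r)$ for every $r$ and every $P$ supported on at most $n+2$ points, then the predictor is scalable.*

*Proof.* It suffices to prove (S1) and (S2) on an arbitrary set $E$ of at most $n+2$ points. Give its points positive probabilities $w_z$. For a bag $m$ in $E$, let
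$$\pi(m)=|m|!\prod_z\frac{w_z^{m(z)}}{m(z)!}$$
be the probability that $|m|$ draws form $m$.

*Step 1: every level cuts exactly one point.* For a bag $m$ of $n$ points, define
$$I_m(z)=\{\ell_m(z)+1,\dots,\ell_m(z)+m(z)\},\qquad L(m,r)=\{z\in E:\ell_m(z)+m(z)<r\}.$$
By (1), there are three possibilities for a point $z$:

- if $z\in L(m,r)$, then $\Gamma_r$ contains $(z,\tau)$ for all $\tau$;
- if $r\in I_m(z)$, it contains $(z,\tau)$ for $\tau$ below the $(r-\ell_m(z))$-th smallest mark of the copies of $z$;
- otherwise it contains no $(z,\tau)$.

If some level $r$ belonged to no $I_m(z)$, then $V_r$ would have an atom at $w(L(m,r))$. So the sets $I_m(z)$ cover $\{1,\dots,n\}$. Their sizes sum to $n$, so they partition it.

Consequently, given the bag $m$, and with $r\in I_m(a)$ and $c=r-\ell_m(a)$,
$$V_r\sim w(L(m,r))+w_a\operatorname{Beta}\big(c,\,m(a)+1-c\big). \tag{6}$$

*Step 2: the jumps cancel.* Choose $w$ so that all its subset sums are distinct. Such weights are dense in the simplex.

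The density of $V_r$ is the sum of the densities in (6), with weights $\pi(m)$. The term of $m$ can jump only at the two ends of its support. At the left end $w(L(m,r))$ it jumps upward if $c=1$. At the right end $w(L(m,r)\cup\{a\})$ it jumps downward if $c=m(a)$. It has no other jumps, and each of these has size
$$\pi(m)\,m(a)/w_a=n\,\pi(m-a).$$

Fix a bag $R$ of $n-1$ points. We build a directed graph whose nodes are pairs (level, subset of $E$). For each $a\in E$, let $r^-$ and $r^+$ be the smallest and largest elements of $I_{R+a}(a)$, and draw the arrow
$$\big(r^-,\,L(R+a,r^-)\big)\longrightarrow\big(r^+,\,L(R+a,r^+)\cup\{a\}\big). \tag{7}$$
Let $d_R(r,L)$ be the out-degree minus the in-degree of the node $(r,L)$.

The jump of the density of $V_r$ at $w(L)$ is then $n\sum_R\pi(R)d_R(r,L)$. The beta density jumps by $n$ at $0$ when $r=1$, by $-n$ at $1$ when $r=n$, and nowhere else. The monomials $\pi(R)$ are linearly independent on the simplex and sum to one, while $d_R$ does not depend on $w$. Hence, for each $R$ separately,
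$$d_R(r,L)=\mathbf 1\{(r,L)=(1,\varnothing)\}-\mathbf 1\{(r,L)=(n,E)\}.$$

Every arrow strictly enlarges the subset, so the graph has no directed cycle. The degree condition then forces all the arrows to form a single path from $(1,\varnothing)$ to $(n,E)$.

The sets added along this path are disjoint, and the arrow of $a$ adds $a$. Since every point of $E$ has an arrow, the arrow of $a$ adds nothing else. Let $\lhd_R$ be the total order in which the points are added. We have shown that
$$L(m,r)=\{z:z\lhd_{m-a}a\}\qquad\text{for all }r\in I_m(a). \tag{8}$$

*Step 3: identification of the orders.* Let $b\in m$ and $z\ne b$. If $z\lhd_{m-b}b$, then (8) shows that every element of $I_m(b)$ exceeds $\ell_m(z)+m(z)$. Otherwise none does, and $I_m(b)$ is also disjoint from $I_m(z)$. Thus
$$I_m(b)\subseteq\{1,\dots,\ell_m(z)\}\ \text{ if }b\lhd_{m-b}z,\qquad I_m(b)\cap\{1,\dots,\ell_m(z)\}=\varnothing\ \text{ otherwise}. \tag{9}$$

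Take a bag $v$ of $n+1$ points. For distinct $b,z\in v$, write $b\to z$ if $b\lhd_{v-b-z}z$. Exactly one of $b\to z$ and $z\to b$ holds. Applying (9) and Step 1 to $m=v-z$ gives
$$\sum_{b\to z}v(b)=\ell_{v-z}(z)=\sum_{b<_v z}v(b)\qquad(z\in v).$$
It follows by induction along $<_v$ that $\{b:b\to z\}=\{b:b<_v z\}$. Indeed, if this holds for all earlier points, then all of them point to $z$, and they already account for the whole sum. Therefore $\lhd_R$ and $\prec_R$ coincide, which proves (S1).

Finally, take $m=Q+a+b$. By (9), $a\prec_{Q+b}b$ holds exactly when $I_m(a)$ lies to the left of $I_m(b)$. Likewise, $b\prec_{Q+a}a$ holds exactly when $I_m(b)$ lies to the left of $I_m(a)$. These two alternatives are complementary, which proves (S2). ∎

The propositions combine into the main result.

**Theorem 5 (Characterization of the PAC Guarantee via Scalability).** *For a conformal predictor of size $n$, the following are equivalent.*

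1. *The PAC bound (2) holds for every $P$, every $r$ and every $\varepsilon$.*
2. *For every $r$, the law of $V_r$ does not depend on $P$.*
3. *For every $P$ and every $r$, $V_r\sim\operatorname{Beta}(r,n+1-r)$.*
4. *The predictor is scalable.*

*In this case its regions have the form (5).*

*Proof.* Statements 3 and 4 are equivalent by Propositions 3 and 4. Statement 3 implies 1 and 2. Under statement 1, $V_r$ stochastically dominates a beta variable with the same mean, so the two laws coincide. Under statement 2, we may compute the law at a point mass $P$, where $V_r$ is the $r$-th smallest of $n$ uniform marks. ∎

**Corollary 6.** *Let $n\ge2$. Suppose that, for some $a\ne b$, the point $b$ is ranked last in the bag $na+b$ and the point $a$ is ranked last in $a+nb$. Then (2) fails for some $P$, $r$ and $\varepsilon$.*

*Proof.* By repeated use of (S2), a scalable predictor orders $a$ and $b$ in the same way in both bags. ∎

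**Example 3.** Take the score $-y\bar\rho(x)$ of [1], but retrain the classifier on each bag. Let $a=(x,+1)$ and $b=(x,-1)$, and suppose that the classifier follows the majority label at $x$. Corollary 6 applies, and the failure can be computed.

Let $n$ be even, $P$ uniform on $\{a,b\}$, and $\varepsilon<1/2$. A balanced calibration set gives $V_n=1$. If the minority point occurs $j<n/2$ times, then $V_n<1-\varepsilon$ with conditional probability $(1-2\varepsilon)^j$. Hence
$$\Pr\{V_n<1-\varepsilon\}=2(1-\varepsilon)^n\,\Pr\Big\{\operatorname{Bin}\Big(n,\tfrac{1-2\varepsilon}{2-2\varepsilon}\Big)<\tfrac n2\Big\}.$$
As $n\to\infty$, this is asymptotically twice the bound (2).

**Remark 1 (On the link with statistically equivalent blocks).** In the constructions of [8, 9], the whole vector $(V_1,\dots,V_n)$ has the law of uniform order statistics. Scalable predictors need not have this property.

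In Example 2, take $n=2$ and two bands, $\{a,a'\}$ followed by $\{b,b'\}$. Let $a$ precede $a'$ unless the third point is $b'$, and let $b$ precede $b'$ unless the third point is $a'$. For uniform $P$, formula (5) gives $\Pr\{V_1<1/4,\ V_2>3/4\}=0$, whereas order statistics give $1/8$. Both $V_1$ and $V_2$ nevertheless have beta laws. Theorem 10 below characterizes the stronger joint property.

## 4 Notion of Scalability for Multi-Class Classifiers

### 4.1 Scalable Families and Their Calibration

Let $[K]=\{1,\dots,K\}$, with $K\ge2$. A classifier is now a measurable map $\phi$ from $\mathcal Z$ to the nonempty subsets of $[K]$. Several values indicate that the point lies on a decision boundary. A point $z$ *touches* $J\subseteq[K]$ if $\phi(z)\cap J\ne\varnothing$. For a vector $q$, we write $q(J)=\sum_{k\in J}q_k$.

**Definition 2 (Scalable Family).** Two classifiers $\phi,\phi'$ are *nested* if there is a nonempty proper set $J\subset[K]$ such that
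$$\phi(z)\cap J\ne\varnothing\quad\Longrightarrow\quad\phi'(z)\subseteq J\qquad\text{for all }z. \tag{10}$$
A family is *scalable* if any two distinct members are nested.

The relation is symmetric, as one sees by replacing $J$ with its complement. For $K=2$, it says that a closed region of one classifier lies inside the corresponding open region of the other.

**Definition 3 (Calibration).** *Quotas* for $n$ points are positive integers $q_1,\dots,q_K$ with sum $n+1$. A classifier is *calibrated* to a bag of $n$ points with quotas $q$ if every nonempty proper $J\subset[K]$ is touched by at least $q(J)$ points of the bag, counted with multiplicity.

For $K=2$, this places the boundary at an order statistic. In general it is a form of Postnikov's dragon marriage condition [17].

Two nested classifiers cannot both be calibrated to the same bag and quotas. Otherwise, under $\phi'$, at least $q(J)$ points would have all their classes in $J$, and at least $n+1-q(J)$ other points would touch its complement.

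The next proposition shows that Definition 2 covers the natural multi-class version of the classifiers in [1]. The rounding step in its proof comes from fair division with a secretive participant [18].

**Proposition 7.** *Let $f_1,\dots,f_{K-1}$ be arbitrary scalable predictors, and let $f_K\equiv0$. The classifiers*
$$\phi_\rho(x)=\operatorname*{argmin}_{k\in[K]}f_k(x,\rho_k),\qquad\rho\in\mathbb R^{K-1},$$
*form a scalable family. For every bag and all quotas, exactly one $\rho$ is calibrated, and it depends measurably on the data.*

*Proof.* Let $\rho\ne\rho'$. After exchanging them if necessary, $J=\{k<K:\rho'_k<\rho_k\}$ is nonempty. In passing from $\rho$ to $\rho'$, the predictors in $J$ decrease strictly and the others do not decrease. This gives (10), and hence uniqueness.

For existence, put $u_k=q_k-1/K$, so that $u_k>0$ and $\sum_k u_k=n$. Choose a compact box $B\subset\mathbb R^{K-1}$ whose interior contains the vectors $(\bar\rho_k(x_i))_{k<K}$ for all $i$. With $e_k$ the coordinate vectors, define
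$$D(\rho)=\sum_{i=1}^n\operatorname{conv}\{e_k:k\in\phi_\rho(x_i)\}.$$
On the product of $B$ with the simplex $\{d\ge0:\sum_k d_k=n\}$, consider the correspondence
$$(\rho,d)\longmapsto\Big(\operatorname*{argmax}_{\rho'\in B}\sum_{k<K}\rho'_k(d_k-u_k)\Big)\times D(\rho).$$
It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $(\rho,d)$.

If $d_k>u_k$ for some $k<K$, then $\rho_k$ is at its upper limit. There $f_k(x_i,\rho_k)>0$ for all $i$, so $d_k=0$, a contradiction. It follows that $d_K\ge u_K>0$. Some $x_i$ therefore has $f_k(x_i,\rho_k)\ge0$ for every $k$, so no $\rho_k$ is at its lower limit. This excludes $d_k<u_k$ for $k<K$, and hence $d=u$.

Each nonempty proper $J$ is thus touched by at least $u(J)>q(J)-1$ points, so $\rho$ is calibrated. The map from the data to $\rho$ has a Borel graph and is therefore measurable. ∎

**Proposition 8.** *Let $\phi$ be any classifier, let $v=z_1+\dots+z_{n+1}$, and let $q$ be quotas for $n$ points. Define*
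$$I(\phi)=\{i:\phi\text{ is calibrated to }(v-z_i,q)\},\qquad C(\phi)=\{k:\phi\text{ is calibrated to }(v,q+e_k)\}.$$
*Then $|I(\phi)|=q(C(\phi))$.*

*Proof.* Let $N(J)$ be the set of indices whose points touch $J$. If $|N(J)|<q(J)$ for some $J$, both sets are empty. Otherwise Hall's theorem gives a map $\sigma$ with $\sigma(i)\in\phi(z_i)$ and $|\sigma^{-1}(k)|=q_k$.

Call a nonempty proper $J$ tight if $|N(J)|=q(J)$. In that case $N(J)=\sigma^{-1}(J)$. A class belongs to $C(\phi)$ exactly when it lies in no tight set. An index belongs to $I(\phi)$ exactly when it lies in $N(J)$ for no tight $J$. Hence $I(\phi)=\sigma^{-1}(C(\phi))$. ∎

**Theorem 9 (Exact Law of Multi-Class Safety Regions).** *Let $\mathcal F$ be a scalable family. Suppose that every bag of $K-1$ points has a member calibrated with unit quotas, depending measurably on the bag. Then, for any quotas $q$, every bag of the corresponding size has exactly one calibrated member $\hat\phi$.*

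*For an i.i.d. sample from $P$, put $p_k=P\{z:\hat\phi(z)=\{k\}\}$, and let $D\sim\operatorname{Dir}(q)$. Then, for all $\varepsilon_1,\dots,\varepsilon_K$,*
$$\Pr\{p_k\le\varepsilon_k\text{ for all }k\}\ \ge\ \Pr\{D_k\le\varepsilon_k\text{ for all }k\}. \tag{11}$$
*If the decision boundaries of each member have $P$-measure zero, then $p\sim\operatorname{Dir}(q)$.*

*Proof.* Uniqueness was noted after Definition 3. Assume existence for $n$ points, and apply Proposition 8. As $\phi$ ranges over $\mathcal F$, the sets $I(\phi)$ partition the $n+1$ indices. The sets $C(\phi)$ are disjoint and have total quota $n+1$, so they cover $[K]$. Every quota vector for $n+1\ge K$ points has the form $q+e_k$, so existence follows by induction.

The same count shows that the list of classifiers $\hat\phi(v-z_i,q)$, $i\le n+1$, consists of $q_k$ copies of $\hat\phi(v,q+e_k)$ for each $k$. This has two consequences.

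First, every calibrated classifier is the classifier calibrated, with unit quotas, to some $K-1$ of the sample points.

Second, by exchangeability, $\hat\phi(z_1+\dots+z_n,q)$ has the same law as $\hat\phi(v,q+e_\kappa)$, where $\kappa$ is independent of the data and $\Pr\{\kappa=k\}=q_k/(n+1)$. By iteration, it has the same law as
$$\hat\phi_N=\hat\phi(z_1+\dots+z_N,\,q^{(N)})\qquad\text{for every }N\ge n,$$
where $q^{(N)}$ is an independent Pólya urn started at $q$. The proportions $q^{(N)}/N$ converge almost surely to a vector $D\sim\operatorname{Dir}(q)$ [19].

Calibration, applied to $J=[K]\setminus\{k\}$, shows that fewer than $q^{(N)}_k$ sample points have $\hat\phi_N(z)=\{k\}$. Moreover, $\hat\phi_N$ is one of $\binom N{K-1}$ classifiers, each independent of all but $K-1$ observations. Hoeffding's inequality and the usual compression union bound [20] give
$$p_k(\hat\phi_N)\le D_k+\eta_N\quad\text{for all }k,$$
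where $\eta_N\to0$ in probability. Since the law of $p(\hat\phi_N)$ does not depend on $N$, this proves (11). If boundaries are null, both $p(\hat\phi_N)$ and $D$ sum to one, so $p(\hat\phi_N)\to D$ in probability. ∎

### 4.2 Characterization of Statistically Equivalent Blocks

For the converse we allow arbitrary procedures. A *$K$-class rule of size $n$* attaches, measurably, a list of $v(z)$ classes to each point $z$ of each bag $v$ of $n+1$ points. The copies of $z$ receive these classes in increasing order of their marks. A test point is given the class that it receives in the bag formed with the calibration set. Let $p_k$ be the conditional probability that this class is $k$.

A conformal predictor is such a rule, with the $n+1$ ranks as classes. On continuous data, so is every deterministic symmetric learning method: give $z$ the class predicted after training on $v-z$.

When $n=K-1$ and $p$ is uniform on the simplex, the classes are Tukey's statistically equivalent blocks. For a bag $m$ of $n$ points, let $\phi_m(z)$ be the set of classes in the list of $z$ in $m+z$.

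**Theorem 10 (Statistically Equivalent Blocks Are Scalable Families).** *For a $K$-class rule of size $n=K-1$, the following are equivalent.*

1. *The law of $p$ does not depend on $P$, and $\mathbb Ep_k>0$ for all $k$.*
2. *For every $P$, the vector $p$ is uniform on the simplex.*
3. *The family $\{\phi_m\}$ is scalable, and each $\phi_m$ is calibrated to $m$ with unit quotas.*

The proof uses the correspondence between spanning trees and cells of Minkowski sums of simplices [17].

*Proof.* At a point mass, $p$ is Dirichlet, with parameters that count the classes in a list of length $K$. Under statement 1 all these counts are positive, so all equal one. Hence statements 1 and 2 are equivalent.

Let $P$ have positive weights $w$ on a finite set $E$. For a bag $m$ in $E$, let $G_m$ be the bipartite graph joining each $z\in E$ to the classes in $\phi_m(z)$.

Suppose that $G_m$ is disconnected. Then there is a nonempty proper $J$ such that no point touches both $J$ and its complement. This contradicts statement 2, because $p(J)$ is constant given $m$. It also contradicts statement 3, because calibration would require $K$ points.

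Under either statement, $G_m$ is therefore connected. It has at most $\sum_z(m(z)+1)=|E|+K-1$ edges, so it is a tree and $|\phi_m(z)|=m(z)+1$. Root this tree at a class outside a given proper set $J$. Each $z$ then has $m(z)$ children, and each class in $J$ is a child of some $z$. So at least $|J|$ points of $m$ touch $J$, and $\phi_m$ is calibrated.

Given $m$, the marks split each weight $w_z$ into masses $\alpha_{z,k}$, $k\in\phi_m(z)$, uniformly and independently over $z$. Thus $\alpha$ is uniform on a product of simplices of lattice volume $\prod_z w_z^{m(z)}/m(z)!$.

Consider the map $\alpha\mapsto p$, where $p_k=\sum_z\alpha_{z,k}$. By successively removing leaves of the tree, one recovers $\alpha$ from $(w,p)$ with integer coefficients. The map is therefore an affine bijection onto its image $T_m$, and it preserves lattice volume. The whole simplex has volume $1/n!$, so $T_m$ occupies the fraction $\pi(m)$ of it. Consequently, the density of $p$ relative to the uniform law is
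$$\sum_m\mathbf 1_{T_m}. \tag{12}$$
Hence $p$ is uniform exactly when the sets $T_m$ have disjoint interiors.

Assume statement 3, and let $J$ be given by (10) for $\phi_m$ and $\phi_{m'}$. Let $t$ be the weight of the points that touch $J$ under $\phi_m$. Then $p(J)\le t$ on $T_m$ and $p(J)\ge t$ on $T_{m'}$. This proves statement 2 for finitely supported $P$.

In general, a moment of $p$ of order $j$ equals $\int h\,dP^{\otimes(n+j)}$ for a bounded symmetric function $h$ that does not depend on $P$. The integral is constant over finitely supported $P$, so comparing monomials shows that $h$ is constant. Statement 2 follows for all $P$.

Conversely, assume statement 2, and suppose that $\phi_m$ and $\phi_{m'}$ are not nested for some $m\ne m'$. Draw an arc $j\to k$ for each triple $(z,j,k)$ with $j\in\phi_m(z)$ and $k\in\phi_{m'}(z)$. Every nonempty proper set of classes has an outgoing arc. Choose a finite set $E$ that contains the points of both bags and enough other points for this to remain true.

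The resulting directed multigraph is strongly connected, so every arc lies on a cycle. Summing such cycles gives a strictly positive circulation $g(z,j,k)$, which we normalize to total mass one. Set
$$w_z=\sum_{j,k}g(z,j,k),\qquad\alpha_{z,j}=\sum_k g(z,j,k),\qquad\alpha'_{z,k}=\sum_j g(z,j,k).$$
Both $\alpha$ and $\alpha'$ are strictly positive splittings of $w$. By conservation of flow, they give the same $p$. So $T_m$ and $T_{m'}$ share an interior point, and (12) contradicts statement 2. ∎

By Theorems 9 and 10, an exact rule at the smallest sample size extends to all sample sizes and all quotas.

### 4.3 Continuous Distributions and Optimality

The converses above use atoms. We now show that distributions with densities can imitate them. Using Ramsey's theorem to make an algorithm depend only on relative order is a standard device in complexity theory [21].

**Proposition 11.** *Consider a $K$-class rule of size $n$ on $\mathbb R^d$ and disjoint open cubes $O_1,\dots,O_N$. There are a rule on $\{1,\dots,N\}$ and distributions $P_{a,M}$ with densities on $O_a$ such that:*

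1. *for every probability vector $w$, the law of $p$ under $\sum_a w_aP_{a,M}$ converges, as $M\to\infty$, to its law for the finite rule under $w$;*
2. *the finite rule gives each bag the classes that the original rule gives to some distinct points of the corresponding cubes.*

*Proof.* Let $g(x_0,\dots,x_n)$ be the vector of classes assigned to distinct points. Draw independent points $X_{a,i}$, $i\in\mathbb N$, uniformly from $O_a$. By Lebesgue's density theorem, almost surely every $(n+1)$-tuple of distinct points of this array is a density point of its level set of $g$. Fix such an array.

Color each set $\{i_0<\dots<i_n\}$ by the function
$$(a_0,\dots,a_n)\longmapsto g(X_{a_0,i_0},\dots,X_{a_n,i_n}).$$
There are finitely many colors, so Ramsey's theorem gives an infinite set $H$ whose $(n+1)$-subsets all have the same color. Evaluating this color at $a_0\le\dots\le a_n$ defines the finite rule, and property 2 holds.

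Choose successive blocks $H_1<\dots<H_N$ of $M$ indices in $H$. Given $a$ and a uniform mark $\tau$, let $i$ be the $\lceil M\tau\rceil$-th element of $H_a$. Draw a point uniformly from a cube of side $\eta$ centered at $X_{a,i}$. This defines $P_{a,M}$. Take $\eta$ so small that these cubes lie in the corresponding $O_a$ and that, for any distinct centers, the perturbation changes $g$ with probability at most $1/M$.

The test point receives the same class under both rules, unless two observations share a center or the perturbation changes $g$. So each coordinate of the two vectors $p$ differs in $L^1$ by at most $\big(1+\binom{n+1}2\big)/M$. This proves property 1. ∎

In the next theorem, a Dirichlet parameter equal to zero means that the corresponding coordinate vanishes.

**Theorem 12 (Optimality of Scalable Calibration).** *Let $\mathcal P$ be the set of distributions with a density on $\mathbb R^d$.*

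1. *If the law of $p$ for a $K$-class rule of size $n$ is the same for all $P\in\mathcal P$, then it is $\operatorname{Dir}(q)$ for some nonnegative integers $q_k$ with sum $n+1$.*
2. *For every closed subset $A$ of the simplex,*
$$\sup_{\text{rules of size }n}\ \inf_{P\in\mathcal P}\Pr\{p\in A\}=\max_{q}\Pr\{\operatorname{Dir}(q)\in A\},$$
*where the maximum is over the same vectors $q$.*
3. *Suppose that a continuous score violates (S1) or (S2) on a finite set $E$, and has no ties between distinct points in any bag from $E$. Then (2) fails for some $P\in\mathcal P$, some $r$ and some $\varepsilon$.*

*Proof.* Apply Proposition 11 with $N=1$. A rule on a single point distributes the $n+1$ uniform spacings among the classes, so its law is some $\operatorname{Dir}(q)$. This gives statement 1. It also gives the upper bound in statement 2, by the portmanteau theorem. The bound is attained by cutting at order statistics of the first coordinate.

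For statement 3, choose cubes around the points of $E$ so small that, in every bag, points from different cubes are ordered as their centers are. The finite rule of Proposition 11 then gives the copies of each point the same ranks as the predictor on $E$, possibly permuted. Uniform spacings are exchangeable, so these permutations do not affect the law of $p$.

If (2) held throughout $\mathcal P$, the argument on means in Theorem 5 would give beta coverages throughout $\mathcal P$. By Proposition 11, the coverages would be beta for every distribution on $E$. This contradicts Theorem 5 applied to $E$. ∎

## 5 An Application: False Alarms in Multi-Class Intrusion Detection

Extend the tunneling problem of [1] to $K-1$ types of attack, each with its own scalable detector. The detectors may depend on their parameters in different nonlinear ways, as the SVM and logistic predictors of [1] do. The system reports the attack whose predictor is strictly smallest, provided that it is negative. Changing one parameter therefore affects the false alarms of the other types.

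Calibrate the parameters jointly on $n\ge K-1$ benign observations, with $q_k=1$ for every attack type. Proposition 7 gives a unique solution. Let $p_k$ be the probability that benign traffic is reported as attack $k$. Since $D_k\sim\operatorname{Beta}(1,n)$, inequality (11) gives
$$\Pr\Big\{\max_{k<K}p_k>\varepsilon\Big\}\le(K-1)(1-\varepsilon)^n.$$
Thus confidence $1-\delta$ is obtained as soon as
$$n\ge\max\Big\{K-1,\ \frac1\varepsilon\ln\frac{K-1}\delta\Big\}.$$
For 100 attack types, $\varepsilon=10^{-3}$ and $\delta=10^{-6}$, a total of 18,421 benign observations suffices, whatever the traffic distribution.

## 6 Conclusions

The link between scalable classifiers and conformal prediction observed in [1] becomes an equivalence once the exact PAC bound is required. The conformal predictors that satisfy the bound are precisely the scalable ones, and a failure of scalability can always be exhibited on at most $n+2$ points. With several classes, nesting on a union of classes plays the same role.

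These characterizations concern exact guarantees. Theorem 5 requires the bound at all levels together, and Theorem 10 concerns the finest partition that the sample size allows. Theorem 12 identifies the possible laws at a single level, but we have not described all the rules that attain them. Approximate guarantees, such as those of [7], can hold without scalability.
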